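\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}

\title{Exact Average-Linkage Clustering in Near-Linear Time\\
in Fixed Dimension, with Silhouettes at Every Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard way to cluster $n$ elements, when the number $k$ of clusters is unknown, is to build the \emph{average-linkage} (UPGMA) hierarchy and to select the level with the best \emph{silhouette}. Both steps are defined by sums of pairwise distances, and both take at least quadratic time with the usual methods. To our knowledge, no subquadratic algorithm for the exact hierarchy was known, even for points in the plane.

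We show that in every fixed dimension both steps take near-linear time. For integer points of diameter $\Delta$, we compute the exact hierarchy under the Manhattan distance in deterministic time $O(n\log\Delta)$. Under the Euclidean distance, where distances are irrational, we compute it to $\beta$ bits of precision in time $n\cdot\poly(\beta,\log\Delta)$. We then compute the silhouette of every element at every level, capped at $1-\eps$ and otherwise with the same precision, in near-linear total time for fixed $\eps$. Finally, we obtain a $(1+\eps)$-approximate hierarchy, and the global silhouettes of all its levels up to $\eps$, in a constant number of Massively Parallel Computing (MPC) rounds with linear aggregate memory. All the results rest on a packing theorem: in every doubling metric, only a bounded number of average-linkage clusters can be close to one point at one scale.
\end{abstract}

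\section{Introduction}\label{sec:intro}

An analyst who clusters a dataset rarely knows the right number $k$ of clusters. A common remedy is to produce a clustering for every $k$ and to compare the candidates with a validation measure. \emph{Average linkage}~\cite{SM58} is a classical way to produce the candidates. It starts from singletons and repeatedly merges the two clusters at the smallest average distance. The \emph{silhouette}~\cite{Rou87} is a classical way to compare them. It scores an element by contrasting its average distance from its own cluster with its average distance from the closest other cluster.

The two methods are built from the same quantity, the sum $W_C(e)$ of the distances from an element $e$ to a cluster $C$, and they share a quadratic cost. Sarpe, Altieri, Pietracaprina, Pucci and Vandin~\cite{SAPPV26} recently reduced this cost for the validation of one given clustering. In any metric, they estimate all local silhouettes up to $O(\eps)$, with probability $1-\delta$, from $O(nk\eps^{-2}\log(nk/\delta))$ distances, and they do so in constantly many distributed rounds. One of their main applications is the choice of $k$. For that application, two quadratic costs remain. Their local bound is quadratic when $k$ is proportional to $n$, and it is paid again at each level. More importantly, the hierarchy has to be computed before it can be validated. Sampling does not suffice to compute it exactly, since a small error in one comparison can change the later merges.

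In this work we remove both costs for data of fixed dimension. The algorithm for the hierarchy is simple: it compares only clusters whose centroids are close at the current scale. The difficulty is to show that there are few such pairs. Average distance is not a metric on clusters, because a cluster is at positive average distance from itself. Arbitrarily many sets can occupy the same region and still be far from each other on average, even on a line (Example~\ref{ex:overlap}). We prove that average linkage never \emph{produces} such a configuration. Many overlapping clusters would have to come from even more overlapping clusters at a slightly smaller scale, and this cannot continue down to the singletons.

\smallskip
\textbf{Our contributions.} Let the dimension $z$ be fixed, and let all distances lie in $[1,\Delta]$.
\begin{itemize}
\item We compute the exact average-linkage hierarchy of points in $\mathbb Z^z$ under the Manhattan distance in time $O(n\log\Delta)$. This is $O(n\log n)$ for polynomially bounded coordinates. Under the Euclidean distance, we make every merge optimal up to a factor $1+2^{-\beta}$ in time $n\cdot\poly(\beta,\log\Delta)$ (Theorem~\ref{th:main}).
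\item We prove a packing theorem for average linkage in all doubling metrics, and deduce that its dendrogram has height $O(\log\Delta)$ (Theorem~\ref{th:pack}).
\item We compute a representation of all $\Theta(n^2)$ local silhouettes of the hierarchy, capped at $1-\eps$, in time $n\eps^{-z}\poly(\beta,\log\Delta)$ (Theorem~\ref{th:silh}).
\item We give a deterministic constant-round MPC algorithm that builds a $(1+\eps)$-approximate hierarchy and evaluates all its levels. It works with local memory $n^\alpha$ for any constant $\alpha>0$ (Theorem~\ref{th:mpc}).
\end{itemize}

Section~\ref{sec:prelims} fixes the notation and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:methods} contains the algorithms and their analysis, and Section~\ref{sec:concl} lists the limitations and some open questions. Two standard lemmas are proved in Appendix~\ref{app:tools}.

\section{Preliminaries}\label{sec:prelims}

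We say that a metric space $(U,d)$ has \emph{dimension at most $z$}, for an integer $z\ge1$, if every ball of radius $R$ can be covered by $(3R/r)^z$ balls of radius $r$, whenever $0<r\le R$. This holds for every norm on $\mathbb R^z$ and for every metric of doubling dimension $z$. The dataset $V\subseteq U$ has $n\ge2$ elements, whose pairwise distances lie in $[1,\Delta]$ with $\Delta\ge2$. Covering $V$ by balls of radius $1/3$ gives $n\le(9\Delta)^z$.

Outside exponents, $O(\cdot)$ and $\poly(\cdot)$ may depend on $z$. In particular, $\log n=O(\log\Delta)$. In the algorithms, $V\subseteq\{0,\dots,\Delta\}^z$, the distance is Manhattan or Euclidean, and a memory word has $\Theta(\log(n\Delta))$ bits.

For $x\in U$ and finite non-empty sets $A,B\subseteq U$, let
\[
W_B(x)=\sum_{y\in B}d(x,y),\qquad D(A,B)=\frac1{|A||B|}\sum_{x\in A}W_B(x),\qquad D(x,B)=D(\{x\},B).
\]
We call $D(A,B)$ the \emph{linkage} of $A$ and $B$. The sets need not be disjoint, and $D(A,A)$ includes the pairs $(x,x)$. Linkages satisfy the triangle inequality $D(A,C)\le D(A,B)+D(B,C)$. If $A$ is partitioned into $P_1,\dots,P_m$, then
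\begin{equation}\label{eq:avg}
D(X,A)=\sum_{i=1}^m\frac{|P_i|}{|A|}\,D(X,P_i).
\end{equation}
In a normed space, we write $\mu_A$ for the centroid of $A$. Convexity of the norm gives
\begin{equation}\label{eq:centroid}
d(\mu_A,\mu_B)\le D(\mu_A,B)\le D(A,B).
\end{equation}

\textbf{Runs.} A \emph{run} is a sequence of partitions $\C_n,\C_{n-1},\dots,\C_1$ of $V$, called \emph{levels}. The level $\C_n$ consists of singletons, and $\C_{k-1}$ is obtained by merging two clusters $A,B\in\C_k$. The \emph{value} of this merge is $D(A,B)$. The merges form a binary tree, the \emph{dendrogram}, whose \emph{height} is the largest number of merges involving one element. Let $\sep(\C)$ be the smallest linkage between distinct clusters of $\C$, with $\sep(\C_1)=\infty$. A run is a \emph{$\xi$-run} if the merge applied to $\C_k$ has value at most $(1+\xi)\sep(\C_k)$, for every $k\ge2$. The $0$-runs, which we call \emph{exact}, are the possible outputs of average linkage.

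By \eqref{eq:avg}, $\sep$ never decreases along a run. For $t>0$, let $\C[t]$ be the first level with $\sep>t$. In a $\xi$-run, all merges leading to $\C[t]$ have value at most $(1+\xi)t$. Let $\A(t)$ be the set of clusters that appear in the levels from $\C[t]$ to $\C[4t]$, both included. The definitions imply the following.
\begin{equation}\label{eq:window}
\text{If $\sep(\C_k)>t$ and all merges leading to $\C_k$ have value at most $4t$, then $\C_k\subseteq\A(t)$.}
\end{equation}

\begin{example}\label{ex:overlap}
On the line, let $A_i=\{i,m+i\}$ for $i=1,\dots,m$, and let $t=m/2$. For $i\ne j$ we have $D(A_i,A_j)=(m+|i-j|)/2>t$, while $D(0,A_i)\le3t$ for all $i$. Thus the condition $\sep(\C)>t$ alone puts no bound on the number of clusters within average distance $3t$ of a point.
\end{example}

Let $v(x,y)$ be the value of the merge that first puts $x$ and $y$ in the same cluster, with $v(x,x)=0$. The next lemma is essentially due to Laber and Batista~\cite{LB24}.

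\begin{lemma}\label{lem:cohesion}
Let $A$ be a cluster of a run, built by merges of value at most $h$. Then $D(A,A)$ is the average of $v$ over $A\times A$, so $D(A,A)\le h$. Some element $m_A\in A$ has $D(m_A,A)\le D(A,A)$, and the diameter of $A$ is at most $2h\ln n$.
\end{lemma}

\textbf{Silhouettes.} Let $k\ge2$ and $e\in A\in\C_k$. If $|A|=1$, then $s_k(e)=0$. Otherwise, the \emph{local silhouette} of $e$ is $s_k(e)=\psi(a_k(e),b_k(e))$, where
\[
a_k(e)=\frac{W_A(e)}{|A|-1},\qquad b_k(e)=\min_{B\in\C_k\setminus\{A\}}D(e,B),\qquad \psi(a,b)=\frac{b-a}{\max\{a,b\}}.
\]
The \emph{global silhouette} $s(\C_k)$ is the average of $s_k(e)$ over $e\in V$. We set $\psi(a,\infty)=1$. If the non-negative numbers $a',b'$ differ from $a,b$ by at most $\zeta<\max\{a,b\}$, then
\begin{equation}\label{eq:stable}
|\psi(a',b')-\psi(a,b)|\le\frac{3\zeta}{\max\{a,b\}},
\end{equation}
because the numerator changes by at most $2\zeta$, the denominator changes by at most $\zeta$, and $|\psi(a',b')|\le1$.

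\section{Related work}\label{sec:related}

Average linkage can be computed in $O(n^2)$ time from the distance matrix~\cite{Mur83,Epp00}. Geometry has long been known to help for other linkages. Single linkage reduces to a minimum spanning tree. For complete linkage, Krznaric and Levcopoulos~\cite{KL02} obtain $O(n\log n)$ time in fixed dimension under the Manhattan and maximum norms. Our algorithm shares with theirs the plan of working scale by scale on nearby clusters.

In high dimension, the first merge is already hard. Under the Strong Exponential Time Hypothesis (SETH), for every $c>0$ the closest pair cannot be found in time $O(n^{2-c})$ in some polylogarithmic dimension, under either of our two distances~\cite{KM19}. Abboud, Cohen-Addad and Houdrouge~\cite{ACH19} give subquadratic approximate algorithms for high-dimensional inputs.

For a similarity graph with $m$ edges, Dhulipala et al.~\cite{DELMS21} compute exact average linkage in time $\tilde O(n\sqrt m)$. Bateni et al.~\cite{BDG24} obtain $O(mh\log n)$ time when the dendrogram has height $h$. Dhulipala et al.~\cite{DELMS22} obtain a $(1+\eps)$-approximation in polylogarithmic depth, using geometrically increasing thresholds, as we also do in Section~\ref{sec:mpc}. A point set corresponds to a complete graph, on which all these algorithms need at least quadratic work.

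The closest structural result is by Bateni et al.~\cite{BDF25}. They prove polylogarithmic height bounds in low dimension for a class of linkages that includes centroid and Ward's linkage, and derive parallel approximation algorithms. Their class is defined by several axioms, one of which is a packing bound for \emph{all} families of well-separated sets. Example~\ref{ex:overlap} shows that average linkage violates this axiom. Once packing is available, we bound the height as they do, by splitting a path of the dendrogram according to scale and cluster size. Laber and Batista~\cite{LB24} bound the cohesion and the diameter of average-linkage clusters in general metrics.

The local silhouette estimator of Sarpe et al.~\cite{SAPPV26} builds on the weighted sampling of Chechik, Cohen and Kaplan~\cite{CCK15}. It applies to every metric and every clustering. Our silhouette results need low dimension and concern the levels of an average-linkage hierarchy. In return, they are deterministic, have no dependence on $k$, and cover all levels at once.

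Our routines for evaluating distance sums are standard. We use sorting for the Manhattan distance (see, e.g., \cite{IS22}) and a tree code with series expansions for the Euclidean distance~\cite{BH86,GR87}. Handling a polynomial range of scales in one MPC stage follows Andoni et al.~\cite{ANOY14}.

\section{Methods}\label{sec:methods}

Section~\ref{sec:hier} computes the hierarchy, Section~\ref{sec:silh} computes its silhouettes, and Section~\ref{sec:mpc} treats both tasks in the MPC model. Throughout, we set
\[
\eta=\frac1{64(z+1)}.
\]

\subsection{Computing the hierarchy}\label{sec:hier}

\begin{problem}\label{pr:hier}
Given $V$ and $\xi\ge0$, compute the sequence of merges of a $\xi$-run on $V$.
\end{problem}

Our main result solves Problem~\ref{pr:hier} in near-linear time, with $\xi$ equal to zero or exponentially small.

\begin{theorem}\label{th:main}
Let $V\subset\mathbb Z^z$ have $n$ elements and diameter at most $\Delta$. There is a deterministic algorithm that computes:
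\begin{enumerate}
\item under the Manhattan distance, an exact run in $2^{O(z^7)}\,n\log\Delta$ time and $O(n)$ space;
\item under the Euclidean distance, for any integer $\beta\ge1$, a $2^{-\beta}$-run in $n\cdot\poly(\beta,\log\Delta)$ time.
\end{enumerate}
\end{theorem}

The Euclidean run is exact unless, at one of its levels, two unequal linkages are within a factor $1+2^{-\beta}$. The quadratic algorithms need a precision parameter as well, since sums of square roots are not known to be comparable in polynomial time. For $\Delta=n^{O(1)}$, the Manhattan bound is $n^{1+o(1)}$ whenever $z=o(\log^{1/7}n)$. By~\cite{KM19}, it cannot be extended to all polylogarithmic dimensions unless SETH fails.

The running time comes from the following structural theorem, which needs no coordinates.

\begin{theorem}\label{th:pack}
There is a constant $\kappa=2^{O(z^7)}$ such that every $\xi$-run with $\xi\le\eta$, in a metric space $U$ of dimension at most $z$, has the following properties.
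\begin{enumerate}
\item For all $o\in U$, $t>0$ and $R\ge1$, at most $\kappa R^z$ clusters $A\in\A(t)$ satisfy $D(o,A)\le Rt$.
\item The dendrogram has height at most $\kappa\log_2\Delta$.
\end{enumerate}
\end{theorem}

The points $1,3,9,27,\dots$ on a line show that the height can be $\Omega(\log\Delta)$. We first describe the algorithm, and then prove the two theorems in turn.

\subsubsection{Algorithm}

We evaluate linkages with the following lemma.

\begin{lemma}\label{lem:sums}
Let $A,B\subseteq V$ and $x\in V$.
\begin{enumerate}
\item Under the Manhattan distance, store each set as $z$ sorted arrays of coordinates with their prefix sums. Then $W_B(x)$ can be computed exactly in $O(\log n)$ time. The exact value of $D(A,B)$ and the representation of $A\cup B$ can be computed in $O(|A|+|B|)$ time. These bounds are linear in $z$.
\item Under the Euclidean distance, after preprocessing $B$ in time $|B|\cdot\poly(\beta,\log\Delta)$, a number between $W_B(x)/(1+2^{-\beta})$ and $W_B(x)$ can be computed in time $\poly(\beta,\log\Delta)$.
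\end{enumerate}
\end{lemma}

In both cases we obtain, in time $O(\tau(|A|+|B|))$, a number $\widetilde D(A,B)$ with
\[
D(A,B)/(1+\xi)\le\widetilde D(A,B)\le D(A,B).
\]
For the Manhattan distance, $\xi=0$ and $\tau=1$. For the Euclidean distance, $\xi=2^{-\beta}$ and $\tau=\poly(\beta,\log\Delta)$, where we increase $\beta$ if necessary so that $\xi\le\eta$.

Algorithm~\ref{alg:link} works in \emph{phases}, indexed by $t=1/2,1,2,4,\dots$. Phase $t$ uses a grid of half-open cubes of side $2t$. Two clusters are \emph{neighbors} if their centroids lie in the same cube or in touching cubes.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A dataset $V\subset\mathbb Z^z$.}
\KwOut{The merges of a $\xi$-run on $V$.}
$\C\gets\{\{e\}:e\in V\}$; \ $t\gets1/2$\;
\While{$|\C|>1$}{
  Place the centroids of the clusters of $\C$ in the grid of side $2t$\;
  $Q\gets$ a heap of all pairs of neighbors with $\widetilde D\le2t$, ordered by $\widetilde D$\;
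  \While{$Q\ne\emptyset$}{
    Extract the smallest pair $(A,B)$ from $Q$\;
    \If{$A\in\C$ and $B\in\C$}{
      Output the merge, and replace $A,B$ by $A\cup B$ in $\C$ and in the grid\;
      Insert $(A\cup B,X)$ into $Q$ for each neighbor $X\in\C$ with $\widetilde D(A\cup B,X)\le2t$\;
    }
  }
  $t\gets2t$\;
}
\caption{\textsc{grid-link}}\label{alg:link}
\end{algorithm}

\subsubsection{Proof of Theorem~\ref{th:main}}

\textbf{Correctness.} By \eqref{eq:centroid}, two clusters with linkage at most $2t$ have centroids that differ by at most $2t$ in each coordinate, so they are neighbors. Hence, throughout phase $t$, the heap contains every pair of current clusters with linkage at most $2t$.

Suppose that the algorithm merges $A$ and $B$, and let $(X,Y)$ be a current pair of minimum linkage. If $(X,Y)$ is in the heap, then $\widetilde D(A,B)\le\widetilde D(X,Y)\le D(X,Y)$. Otherwise, $\widetilde D(A,B)\le2t<D(X,Y)$. In both cases $D(A,B)\le(1+\xi)D(X,Y)$, so the output is a $\xi$-run. At the end of phase $t$ the heap is empty, so $\sep(\C)>2t$. Consequently, each phase $t$ starts with $\sep(\C)>t$, and there are $O(\log\Delta)$ phases.

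\textbf{Cost of the linkages.} Let $\mathcal P_t$ be the set of clusters that are current at some moment of phase $t$. All merges up to the end of this phase have value at most $2(1+\xi)t\le4t$. By \eqref{eq:window}, $\mathcal P_t\subseteq\A(t)$. If $A,B\in\mathcal P_t$ are neighbors, then \eqref{eq:centroid} and Lemma~\ref{lem:cohesion} give
\[
D(\mu_A,B)\le d(\mu_A,\mu_B)+D(B,B)\le(4z+4)t.
\]
By Theorem~\ref{th:pack}(1), each cluster of $\mathcal P_t$ belongs to at most $\kappa(4z+4)^z$ of the pairs evaluated in the phase. The evaluations and the construction of new clusters therefore cost $O(\tau\sum_{A\in\mathcal P_t}|A|)$ in phase $t$.

The clusters present at the start of a phase have total size $n$. The clusters created during the whole run have total size at most $n$ times the height of the dendrogram. By Theorem~\ref{th:pack}(2),
\[
\sum_t\sum_{A\in\mathcal P_t}|A|=O(n\log\Delta).
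\]

\textbf{Cost of the heap and of the grid.} Every pair inserted in the heap loses a member during the same phase, and we charge the insertion to that member. Each of the $2n-1$ clusters disappears at most once, so there are $O(n)$ insertions in total. They cost $O(n\log n)$ comparisons.

We keep the current centroids in $z$ balanced search trees, one for each coordinate. At the start of a phase, a scan of each tree numbers the non-empty slabs of the grid in that coordinate. A radix sort on these numbers then lists the non-empty cubes in lexicographic order. Merging this list with its $3^z$ translates finds all touching cubes, and a balanced search tree on the cubes is built from the same list. All this takes $O(n)$ time per phase. Each of the $n-1$ merges needs $O(1)$ tree operations.

The total time is $O(\tau n\log\Delta)$. In the Manhattan case, the hidden factor is a product of constantly many terms of the form $\kappa$ or $(2z)^{O(z)}$. All numbers are fractions with $O(\log(n\Delta))$ bits. Only the current clusters and the heap are stored, so the space is $O(n)$.\qed

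\subsubsection{Proof of Theorem~\ref{th:pack}}

In Example~\ref{ex:overlap}, each set is almost as far from itself as it is from the others. We first show that this is the only way for packing to fail. The proof works with the energy distance $2D(A,B)-D(A,A)-D(B,B)$~\cite{SR13}. It counts distributions by sampling from them, as in the construction of sparse mixed strategies~\cite{Alt94,LY94}.

\begin{lemma}\label{lem:gap}
There is a constant $K_0=2^{O(z^7)}$ with the following property. Let $c\in U$ and $t>0$, and let $\mathcal F$ be a family of finite non-empty subsets of $U$. Suppose that $D(c,A)\le2t$ and $D(A,A)\le(1-\eta)t$ for all $A\in\mathcal F$, and that $D(A,B)\ge t$ for all distinct $A,B\in\mathcal F$. Then $|\mathcal F|\le K_0$.
\end{lemma}

\begin{proof}
Rescale so that $t=1$, and define
\[
g(x,y)=d(x,c)+d(y,c)-d(x,y).
\]
This function is symmetric and $2$-Lipschitz in each argument, and $0\le g(x,y)\le2\min\{d(x,c),d(y,c)\}$. Write $g(A,B)$ for its average over $A\times B$. For distinct $A,B\in\mathcal F$,
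\begin{equation}\label{eq:energy}
g(A,A)+g(B,B)-2g(A,B)=2D(A,B)-D(A,A)-D(B,B)\ge2\eta.
\end{equation}

Let $\sigma=\eta/50$, and call $x$ \emph{far} if $d(x,c)>1/\sigma$. By Markov's inequality, at most a $2\sigma$ fraction of each $A\in\mathcal F$ is far. Cover the ball of radius $1/\sigma$ around $c$ by at most $(3/\sigma^2)^z$ balls of radius $\sigma$, each of which meets it. Let $N$ consist of their centers and of $c$. If $x$ is far, set $\pi(x)=c$. Otherwise, let $\pi(x)$ be a center within distance $\sigma$ of $x$. Put $g'(x,y)=g(\pi(x),\pi(y))$.

If neither $x$ nor $y$ is far, then $|g(x,y)-g'(x,y)|\le4\sigma$. If $x$ is far, then $g'(x,y)=0$ and $0\le g(x,y)\le2d(y,c)$, and symmetrically if $y$ is far. Hence, for all $A,B\in\mathcal F$, possibly equal,
\begin{equation}\label{eq:round}
|g(A,B)-g'(A,B)|\le4\sigma+2\sigma\cdot2D(c,B)+2\sigma\cdot2D(c,A)\le20\sigma.
\end{equation}

For $u\in N$, let $f_A(u)$ be the average of $g(u,\pi(y))$ over $y\in A$. On $N\times N$, the function $g$ takes values in $[0,4/\sigma]$. Draw $q=\lceil8\sigma^{-4}\ln(4|N|)\rceil$ independent uniform elements of $A$, and apply $\pi$ to them. By Hoeffding's inequality and a union bound over $N$, with probability at least $1/2$ the resulting tuple $(w_1,\dots,w_q)\in N^q$ satisfies
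\[
\Big|f_A(u)-\frac1q\sum_{i=1}^qg(u,w_i)\Big|\le\sigma\qquad\text{for all }u\in N.
\]
Fix one such tuple for each $A\in\mathcal F$.

Suppose that two distinct sets $A,B$ have the same tuple. Then $|f_A-f_B|\le2\sigma$ on $N$. The difference $g'(A,A)-g'(A,B)$ is the average of $(f_A-f_B)(\pi(x))$ over $x\in A$, so it is at most $2\sigma$. Likewise, $g'(B,B)-g'(A,B)\le2\sigma$. By \eqref{eq:round}, the left side of \eqref{eq:energy} is at most $4\sigma+80\sigma<2\eta$, a contradiction.

Therefore $|\mathcal F|\le|N|^q$. Since $1/\sigma=3200(z+1)$ and $|N|\le1+(3/\sigma^2)^z$, we have $|N|^q\le2^{O(z^6\log^2(2z))}\le2^{O(z^7)}$.
\end{proof}

The clusters of a run need not satisfy $D(A,A)\le(1-\eta)t$. However, a cluster that violates this inequality was split into many small parts at a slightly smaller scale. The next lemma, which is the key step, turns this observation into a contracting recurrence over the scales.

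\begin{lemma}\label{lem:potential}
Consider a $\xi$-run with $\xi\le\eta$. Let $\phi_t(r)=(1+r/t)^{-(z+1)}$ and $K_1=2\cdot6^zK_0$. For every $o\in U$ and $t>0$,
\[
\Phi(t):=\sum_{A\in\C[t]}\phi_t\big(D(o,A)\big)\le2K_1.
\]
\end{lemma}

\begin{proof}
Let $\theta=32\eta=1/(2(z+1))$ and $t'=(1-\theta)t$. Each $A\in\C[t]$ is a union of clusters of $\C[t']$, which we call its \emph{pieces}. Call $A$ \emph{solid} if one of its pieces has at least $|A|/4$ elements. We bound the contributions of the solid clusters and of the other clusters separately.

\emph{Solid clusters.} Let $A$ be solid. All pairs $(x,y)\in A\times A$ have $v(x,y)\le(1+\xi)t$. At least $1/16$ of them lie in the large piece, and these have $v(x,y)\le(1+\xi)t'$. By Lemma~\ref{lem:cohesion},
\[
D(A,A)\le(1+\xi)(1-\theta/16)\,t\le(1+\eta)(1-2\eta)\,t\le(1-\eta)t.
\]
Fix an integer $j\ge0$, and consider the solid clusters with $2^j\le1+D(o,A)/t<2^{j+1}$. Each has $D(m_A,A)\le t$, so $d(o,m_A)\le D(o,A)+t<2^{j+1}t$. Cover the ball of radius $2^{j+1}t$ around $o$ by $(6\cdot2^j)^z$ balls of radius $t$. If $m_A$ lies in the ball with center $c$, then $D(c,A)\le2t$. Distinct clusters of $\C[t]$ have linkage greater than $t$. By Lemma~\ref{lem:gap}, each ball therefore accounts for at most $K_0$ solid clusters. The solid clusters contribute to $\Phi(t)$ at most
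\[
\sum_{j\ge0}K_0(6\cdot2^j)^z\,2^{-j(z+1)}=K_1.
\]

\emph{The other clusters.} Since $1+r/t'\le(1+r/t)/(1-\theta)$ and $(1-\theta)^{z+1}\ge1/2$, we have $\phi_t(r)\le2\phi_{t'}(r)$ for all $r\ge0$. The function $\phi_t$ is convex. If $A$ is not solid, then \eqref{eq:avg} and Jensen's inequality give
\[
\phi_t\big(D(o,A)\big)\le\sum_P\frac{|P|}{|A|}\,\phi_t\big(D(o,P)\big)\le\frac12\sum_P\phi_{t'}\big(D(o,P)\big),
\]
where $P$ ranges over the pieces of $A$. Different clusters have different pieces. Adding the two contributions, we obtain
\[
\Phi(t)\le K_1+\tfrac12\,\Phi\big((1-\theta)t\big).
\]
For $t<1$, all clusters of $\C[t]$ are singletons. They are solid, so $\Phi(t)\le K_1$. The lemma follows by induction on the least $i\ge0$ with $(1-\theta)^it<1$.
\end{proof}

\textbf{Proof of part 1.} We first count the clusters of the single level $\C[t]$. By Lemma~\ref{lem:potential}, for every $c\in U$, at most $2K_14^{z+1}$ of them have $D(c,A)\le3t$. Every $A\in\C[t]$ has $D(m_A,A)\le2t$. If also $D(o,A)\le Rt$, then $m_A$ lies in the ball of radius $(R+2)t$ around $o$. Cover this ball by balls of radius $t$. If $m_A$ lies in the one with center $c$, then $D(c,A)\le3t$. Hence
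\begin{equation}\label{eq:onelevel}
\big|\{A\in\C[t]:D(o,A)\le Rt\}\big|\le2K_14^{z+1}\big(3(R+2)\big)^z.
\end{equation}

Now \emph{mark} the clusters $P\in\C[t]$ with $D(o,P)\le(R+5)t$. Let $A\in\A(t)$ satisfy $D(o,A)\le Rt$. If $A\in\C[t]$, then $A$ is marked. Otherwise, $A=X\cup Y$ is created by a merge between $\C[t]$ and $\C[4t]$, so $D(X,Y)\le4(1+\xi)t\le5t$. By \eqref{eq:avg}, one of the two parts, say $X$, has $D(o,X)\le Rt$. The triangle inequality gives $D(o,Y)\le(R+5)t$. By \eqref{eq:avg} again, each of $X$ and $Y$ contains a marked cluster.

Such a merge reduces by one the number of current clusters that contain a marked cluster. So the number of such merges is at most the number of marked clusters. Applying \eqref{eq:onelevel} with $R+5$ in place of $R$ proves part 1.

\textbf{Proof of part 2.} Let $t_i=4^i/2$ for $i\ge0$. Since $\C[1/2]=\C_n$ and $\C[\Delta]=\C_1$, every cluster belongs to $\A(t_i)$ for some $i\le\log_4(2\Delta)$. Label a cluster $A$ by the least such $i$, together with $\lfloor\log_2|A|\rfloor$. Both components are non-decreasing along a path from a leaf to the root. The path therefore carries at most $1+\log_4(2\Delta)+\log_2n$ different labels.

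Fix one of these labels, and let $A$ be the smallest cluster of the path that carries it. Every cluster $A'$ of the path with the same label has $A\subseteq A'$ and $|A'|<2|A|$. Both clusters are built by merges of value at most $5t_i$. By \eqref{eq:avg} and Lemma~\ref{lem:cohesion}, $D(A,A')\le2D(A',A')\le10t_i$. Thus
\[
D(m_A,A')\le D(m_A,A)+D(A,A')\le15t_i.
\]
By part 1, the label occurs $2^{O(z^7)}$ times on the path. Since $\log_2n\le z\log_2(9\Delta)$, part 2 follows after enlarging $\kappa$.\qed

\subsection{Computing the silhouettes of every level}\label{sec:silh}

\begin{problem}\label{pr:silh}
Given the run computed by \textsc{grid-link} and $\eps\in(0,1)$, represent the values $\widehat s_k(e)=\min\{s_k(e),1-\eps\}$ for all $e\in V$ and all $2\le k\le n$.
\end{problem}

The value $\widehat s_k(e)$ is always within $\eps$ of $s_k(e)$. The two are equal unless $e$ is almost perfectly clustered.

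\begin{theorem}\label{th:silh}
For every integer $\beta\ge1$, one can compute, in deterministic time $n\eps^{-z}\poly(\beta,\log\Delta)$, the function $k\mapsto\widehat s_k(e)$ of every $e\in V$, as a sorted list of breakpoints and values. The values are exact under the Manhattan distance, and have error at most $2^{-\beta}$ under the Euclidean distance. Within the same time, one obtains all global silhouettes $s(\C_2),\dots,s(\C_n)$ with error at most $\eps+2^{-\beta}$.
\end{theorem}

\begin{proof}
We treat the levels of each phase $t$ separately. Each cluster of $\mathcal P_t$ is present during a known interval of these levels. By Lemma~\ref{lem:cohesion}, it has diameter at most $\rho=8t\ln n$. In particular, $a_k(e)\le\rho$.

Place the centroids of $\mathcal P_t$ in a grid of side $\rho/\eps$. For $e\in V$, let $L(e)$ list the clusters whose centroid lies in the cube of $e$ or in a touching cube. By \eqref{eq:centroid}, $L(e)$ contains every $B\in\mathcal P_t$ with $D(e,B)\le\rho/\eps$. This includes the clusters that contain $e$. Conversely, every $B\in L(e)$ has $D(e,B)\le2z\rho/\eps+4t$. Theorem~\ref{th:pack}(1) gives $|L(e)|=O(\eps^{-z}\log^zn)$.

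Compute $W_B(e)$ for all $B\in L(e)$ by Lemma~\ref{lem:sums}. Let $b'_k(e)$ be the minimum of $D(e,B)$ over the clusters $B\in L(e)\cap\C_k$ that do not contain $e$, or $\infty$ if there are none. The values $a_k(e)$ and $b'_k(e)$ change only when a cluster of $L(e)$ appears or disappears. We obtain them for all levels of the phase by sorting these events and scanning them with a heap. We output $0$ if $e$ is a singleton, and otherwise
\[
\min\{\psi(a_k(e),b'_k(e)),\,1-\eps\}.
\]
If $b_k(e)\le\rho/\eps$, then the closest other cluster is listed, so $b'_k(e)=b_k(e)$. Otherwise, $b'_k(e)\ge b_k(e)>a_k(e)/\eps$, and both the output and $\widehat s_k(e)$ equal $1-\eps$. In either case the output is $\widehat s_k(e)$.

For the Euclidean distance we use $\beta+3$ bits in Lemma~\ref{lem:sums}. By \eqref{eq:stable}, the error is at most $3\cdot2^{-\beta-3}$. There are $O(\log\Delta)$ phases, and the clusters to be preprocessed have total size $O(n\log\Delta)$. This gives the time bound.

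Finally, round all values to multiples of $2^{-\beta-1}$, and accumulate their jumps in an array indexed by $k$. The prefix sums of this array, divided by $n$, estimate the global silhouettes.
\end{proof}

\subsection{Distributed algorithm}\label{sec:mpc}

The packing theorem also holds for approximate runs. We use this freedom to define a run whose merges depend only on nearby data, so that one machine can simulate many scales without communication.

\subsubsection{Computational model}

In the MPC model~\cite{KSV10}, each machine has local memory $M_L$, and the machines have aggregate memory $M_A$. In a round, a machine computes on its own data, and then sends and receives $O(M_L)$ words. We fix $\alpha\in(0,1)$ and take $M_L=O(n^\alpha)$ and $M_A=O(n)$. With these resources, sorting and prefix sums on $O(n)$ records take $O(1)$ deterministic rounds~\cite{Goo99,GSZ11}. The same then holds for aggregating records by key, and for sending a value to all records with a given key.

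In this section, $\Delta=n^{O(1)}$. We set $\gamma=\alpha/(7z)$ and assume $n^{-\gamma}\le\eps<1$. Let
\[
\lambda=\min\{\eps,\eta\}/20,\qquad\Lambda=2n^\gamma,\qquad H=\lceil\kappa\log_2\Delta\rceil.
\]

\subsubsection{A run defined by local rules}

Fix thresholds $1/2=t_0<t_1<\cdots$ of $O(\log n)$ bits, with $1+\lambda/2\le t_j/t_{j-1}\le1+\lambda$. \emph{Step} $j\ge1$ will start with $\sep>t_{j-1}$ and end with $\sep>t_j$. The steps are grouped into \emph{epochs}. If $T$ is the last threshold reached so far, initially $t_0$, then the next epoch consists of the steps with $T<t_j\le\Lambda T$. An epoch has $O(\lambda^{-1}\log n)$ steps and multiplies $T$ by at least $n^\gamma$. After $O(1)$ epochs we have $T\ge\Delta$, and we stop.

At the start of an epoch, we \emph{snap} each $x\in V$ to a point $\bar x$ of a grid of side $\Theta(\lambda T)$, so that $d(x,\bar x)\le\lambda T/2$. Let $\bar d(x,y)$ be $d(\bar x,\bar y)$ rounded up, by a fixed rule that adds at most $\lambda T$ and preserves zero. Then $|\bar d-d|\le2\lambda T$. Let $\bar D$ be the linkage under $\bar d$, and let $\bar\mu_A$ be the centroid of the snapped elements of $A$, counted with multiplicity. As in \eqref{eq:centroid}, $d(\bar\mu_A,\bar\mu_B)\le\bar D(A,B)$.

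The \emph{name} of a cluster is the smallest index of its elements. Its \emph{summary} consists of its name and of its distinct snapped positions with their multiplicities. Summaries determine $\bar D$ and $\bar\mu$, as well as the summary of a union.

In step $j$, a pair of clusters is \emph{eligible} if $\bar D(A,B)\le t_j+2\lambda T$. The step consists of $H$ \emph{sweeps}. A sweep consists of $3^z$ \emph{passes}, one for each vector in $\{0,2t_j,4t_j\}^z$. A pass partitions space into half-open \emph{boxes} by the grid of side $6t_j$ shifted by that vector. Each box considers the clusters $A$ with $\bar\mu_A$ in the box. It repeatedly merges the eligible pair with the lexicographically first names, until no eligible pair is left. By convexity, the new centroids stay in the box, so different boxes do not interact.

The \emph{stamp} of a merge consists of its step, sweep, pass, box and rank within the box. Sorting by stamp orders the merges into a sequence.

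\begin{lemma}\label{lem:local}
The resulting sequence is a $6\lambda$-run. The merges of step $j$ have value at most $2t_j$, and the step ends with $\sep>t_j$.
\end{lemma}

\begin{proof}
We use induction on $j$. Throughout step $j$ we have $\sep>t_{j-1}$. An eligible pair has
\[
D(A,B)\le t_j+4\lambda T\le(1+4\lambda)t_j\le(1+6\lambda)t_{j-1}.
\]
Hence any sequence of eligible merges continues a $6\lambda$-run, which could be completed by exact merges. Since $6\lambda\le\eta$, Theorem~\ref{th:pack}(2) shows that every cluster created in this way has a subtree of height at most $H$.

The snapped centroids of an eligible pair differ by at most $2t_j$ in each coordinate, so they share a box in some pass of each sweep. Thus two clusters that form an eligible pair cannot both exist for a whole sweep. It follows that a cluster created in sweep $r\ge2$ has a child created in sweep $r-1$ or $r$. By induction on the order of creation, a cluster created in sweep $r$ has a subtree of height at least $r$.

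An additional sweep, numbered $H+1$, would therefore create nothing. So no pair is eligible after $H$ sweeps. Every pair with $D(A,B)\le t_j$ is eligible, and hence $\sep>t_j$.
\end{proof}

\subsubsection{Building and evaluating the hierarchy}

\begin{theorem}\label{th:mpc}
Fix $z$ and $\alpha\in(0,1)$. Let $\Delta=n^{O(1)}$ and $n^{-\alpha/(7z)}\le\eps<1$. Under the Manhattan or the Euclidean distance, a deterministic MPC algorithm with $O(1)$ rounds, $M_L=O(n^\alpha)$ and $M_A=O(n)$ computes an $\eps$-run, together with the global silhouettes of its levels $\C_2,\dots,\C_n$ up to additive error $\eps$. For any one of these levels, chosen afterwards, $O(1)$ further rounds yield the clustering and all its local silhouettes up to additive error $\eps$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}, it suffices to process one epoch in $O(1)$ rounds. The epoch has $p=O(\lambda^{-1}\log^2n)$ passes, and its boxes have side at most $w=6\Lambda T$. By Lemmas~\ref{lem:cohesion} and~\ref{lem:local}, each of its clusters has $\bar d$-diameter at most $4\Lambda T\ln n+2\lambda T\le\rho$, where $\rho=w\ln n$.

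\emph{Distributing the data.} Partition space into cubic \emph{blocks} of side $L=pw+3\rho/\lambda$. A block \emph{owns} the clusters whose snapped centroids it contains at the start of the epoch, and it owns their elements. We build the summaries by sorting. We send each summary to the block that owns it and to the $3^z-1$ touching blocks. This produces $O(n)$ records.

By \eqref{eq:window}, the clusters at the start of the epoch belong to $\A(T)$. Those received by a block with center $o$ have $D(o,A)=O(L)$, by \eqref{eq:centroid} and Lemma~\ref{lem:cohesion}. By Theorem~\ref{th:pack}(1), there are $O((L/T)^z)$ of them, and $L/T=O(n^{2\gamma}\log^2n)$. Each has diameter $O(T\log n)$, so its summary has $O((\lambda^{-1}\log n)^z)$ records. A block therefore receives $m=O(n^{3\gamma z}\log^{3z}n)$ records, and $m^2=O(n^\alpha)$.

Using prefix sums, we pack the non-empty blocks onto $O(n^{1-\alpha})$ machines. A machine processes its blocks one at a time. For a block with $m$ records, the computation below uses $O(m^2)$ working space and outputs $O(m)$ records.

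\emph{Simulating the merges.} Each block executes all $p$ passes on the clusters it has received. Let $Z_0$ be the union of the block and the touching blocks, and let $Z_i$ be $Z_0$ with every face moved inward by $iw$. We claim that, after $i$ passes, the simulated and the true clusters with snapped centroid in $Z_i$ coincide. This holds for $i=0$. A box of pass $i$ that meets $Z_i$ is contained in $Z_{i-1}$. It thus starts with its true contents and performs its true merges, with their true stamps. This proves the claim.

Let $e$ be an element owned by the block. Then $\bar e$ is within distance $\rho$ of the block, so the ball of radius $\rho/\lambda$ around $\bar e$ lies in $Z_p$. The block therefore knows every cluster of the epoch whose snapped centroid lies in this ball, with the stamps at which it appears and disappears. These include all clusters of the epoch that contain $e$. The block reports the merges that involve its elements, and the final name of each cluster that it owns. Sorting removes duplicate reports, numbers the levels, and relabels the elements for the next epoch.

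\emph{Estimating the silhouettes.} Let $\bar s_k(e)$ be the silhouette of $e$ under $\bar d$. As in the proof of Theorem~\ref{th:silh}, the clusters just described determine $\min\{\bar s_k(e),1-\lambda\}$ at every level of the epoch. This value is correct for singletons. Otherwise, let $A$ be the cluster of $e$, and let $B$ attain $b_k(e)$. Then
\[
a_k(e)+b_k(e)\ge D(e,A)+D(e,B)\ge D(A,B)>T.
\]
Applying \eqref{eq:stable} with $\zeta=2\lambda T$ gives $|\bar s_k(e)-s_k(e)|\le12\lambda$. After capping and rounding to a multiple of $\lambda$, the error is at most $14\lambda\le\eps$.

Elements represented by the same record of a summary have the same estimates. The block can therefore compute the sum of the estimates of all its elements. It reports this sum at the start of the epoch, and its change at each stamp where it changes. There are at most $m$ such stamps. Sorting by stamp and taking prefix sums gives the global estimates for all levels of the epoch.

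For a chosen level, we repeat the computation, and report for each record the cluster name and the estimate at the corresponding stamp. These are then sent to the elements represented by the record.
\end{proof}

\section{Conclusions}\label{sec:concl}

In fixed dimension, the average-linkage hierarchy can be computed in near-linear time. It is exact under the Manhattan distance, and accurate to any polylogarithmic number of bits under the Euclidean distance. Its silhouettes can be evaluated at all levels at a similar cost, and an approximate version of the whole procedure takes a constant number of MPC rounds. All three algorithms rely on the fact that the clusters produced by average linkage obey a packing bound, although arbitrary well-separated sets do not.

These are worst-case asymptotic results, and we have not tested them experimentally. Our bound on $\kappa$ is very large even in the plane. The sequential algorithms do not use $\kappa$, so their cost depends only on the overlap that actually occurs in the input. The MPC algorithm does use it, to set the number of sweeps.

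We leave three questions open: ($i$) what is the true dependence of $\kappa$ on the dimension; ($ii$) can the exact Manhattan hierarchy be computed in $O(n\log n)$ time for arbitrary real coordinates; and ($iii$) can the uncapped global silhouettes of all levels be computed to polynomially small error in truly subquadratic time, with an exponent that does not depend on the error?

\appendix
\section{Technical tools}\label{app:tools}

Lemma~\ref{lem:gap} uses Hoeffding's inequality in the following form. The average of $q$ independent random variables with values in $[0,M]$ deviates from its expectation by more than $\sigma$ with probability at most $2\exp(-2q\sigma^2/M^2)$.

\begin{proof}[Proof of Lemma~\ref{lem:cohesion}]
For a merge of $X$ and $Y$, the sums of $d$ and of $v$ over $X\times Y$ both equal $|X||Y|D(X,Y)$. Adding over the merges that build $A$ proves the first claim. The element $m_A$ exists because $D(A,A)$ is the average of $D(x,A)$ over $x\in A$.

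For $x\in A$, let $\{x\}=A_0\subset A_1\subset\dots\subset A_r=A$ be the successive clusters containing $x$, and let $Y_i=A_i\setminus A_{i-1}$. The triangle inequality gives $D(x,Y_i)\le D(x,A_{i-1})+h$. By \eqref{eq:avg},
\[
D(x,A_i)\le D(x,A_{i-1})+h\Big(1-\frac{|A_{i-1}|}{|A_i|}\Big)\le D(x,A_{i-1})+h\ln\frac{|A_i|}{|A_{i-1}|}.
\]
Thus $D(x,A)\le h\ln n$, and $d(x,y)\le D(x,A)+D(y,A)\le2h\ln n$ for all $x,y\in A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
\emph{Manhattan distance.} Fix a coordinate $i$. Suppose that $r$ elements $y\in B$ have $y_i\le x_i$, and that their $i$-th coordinates sum to $S_r$. Let $S$ be the sum of the $i$-th coordinates of all of $B$. Then
\[
\sum_{y\in B}|x_i-y_i|=(2r-|B|)\,x_i+S-2S_r.
\]
The rank $r$ is found by binary search for a single $x$, or by one simultaneous scan of two sorted arrays for all $x\in A$. The same scan produces the sorted array of $A\cup B$.

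\emph{Euclidean distance.} Let $q=\beta+5$. Build the tree of half-open dyadic cubes that meet $B$, from one cube containing $V$ down to cubes of side $1$. It has $O(\log\Delta)$ levels. For each cube, store the exact sum, over the elements of $B$ in the cube, of every monomial of degree at most $2q$ in the coordinates. There are at most $(2q+1)^z$ such monomials.

Given $x$, descend from the root. Stop at a cube with side $\ell$ and lowest corner $c$ if $\ell=1$ or $d(x,c)\ge5\sqrt z\,\ell$. On each level, only $O(1)$ cubes fail this test. Hence we visit $O(\log\Delta)$ cubes, and those at which we stop partition $B$.

A cube of side $1$ contains only the element $c$, and contributes $d(x,c)$. In any other cube at which we stop, every element $y$ has $d(y,c)\le d(x,c)/5$. Therefore
\[
d(x,y)=d(x,c)\sqrt{1+u(y)},\qquad u(y)=\frac{d(x,y)^2}{d(x,c)^2}-1\in\Big[-\frac12,\frac12\Big].
\]
On this interval, the Taylor polynomial of $\sqrt{1+u}$ of degree $q$ has relative error at most $2^{1-q}$. Substituting $u(y)$ gives a polynomial of degree $2q$ in $y$, whose coefficients are rationals of $\poly(\beta,\log\Delta)$ bits. Its sum over the elements of the cube is computed exactly from the stored sums. We multiply the result by $d(x,c)$, computed with relative error $2^{-q}$.

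All contributions are non-negative, so their total approximates $W_B(x)$ with relative error at most $2^{-\beta-2}$. Dividing it by $1+2^{-\beta-2}$ gives the required one-sided estimate.
\end{proof}

\end{document}
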